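\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\est}{est}
\DeclareMathOperator{\cnt}{count}

\title{Learning a Rule Without Ever Seeing It Applied:\\
Polynomial-Time Recovery of Random Large-Alphabet\\ Cellular Automata from One Row}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a learner recover a rule when it sees only the rule's distant consequences? Gray (2026) found experimentally that a transformer can fill in masked entries of a cellular automaton's truth table, given the inputs, the other entries, and gradients through a short rollout. We prove that for random rules over a large alphabet none of these is needed. Fix a radius and let the alphabet size $q$ be large. For all but an $O(1/q)$ fraction of one-dimensional rules, an explicit decoder recovers the entire table, with high probability and in $\mathrm{poly}(q)$ time, from a single row of $\mathrm{poly}(q)$ cells. The row is taken $T$ steps after a uniformly random start, where $T$ is unknown and $2\le T\le q^c$ for a small constant $c>0$. If every step adds resampling noise at a known rate between $q^{-c}$ and $0.99$, the same holds for every start and every $T$ beyond a burn-in. The cost does not grow with $T$. The decoder reads only the frequencies of words of bounded length. Hence any next-token predictor whose loss on the row is within a suitable inverse polynomial of optimal contains the rule, and black-box queries extract it. The polynomial exponents are large, and binary alphabets are not covered.
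\end{abstract}

\section{Introduction}

The debate over whether language models can discover rules concerns a particular kind of data. A corpus seldom shows a law acting on an input to give an output. It shows what is left after the law has acted many times, with noise, on a state that nobody recorded. The question is whether predicting such data can yield the law.

Gray \citep{gray} made a version of this question testable. A transformer is trained on rollouts of a cellular automaton (CA) with some entries of the rule removed from the loss, and it often recovers them from their effects at later steps. The model still receives the initial row, the other entries, and gradients through four unrolled steps. That paper suggests that richer domains and deeper causal chains may help such learning. It leaves open whether the effect survives noise and ordinary language-model training.

We study the limiting case in which no entry and no input is ever shown. A random rule over $q$ symbols is run for an unknown number $T$ of steps, and the learner receives only the last row. With radius $r$, each observed cell depends on $2rT+1$ initial cells, so the composite map has a table of size $q^{2rT+1}$. The words of bounded length in the row are also almost uniformly distributed.

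The rule can nevertheless be recovered exactly (Theorem~\ref{thm:main}). For fixed $r$ and large $q$, the width and running time are polynomial in $q$ and do not depend on $T$. Without noise, this holds from a uniform start for $2\le T\le q^c$. With a small known amount of noise, it holds from every start and at all times after a burn-in. It follows that a sufficiently accurate next-token predictor for the row determines the rule, whatever its architecture (Corollary~\ref{cor:lm}).

The source of the information is that a random rule is not invertible. Some words have more preimages than others, and this leaves a faint imprint on word frequencies. We show that certain polynomials in these frequencies lie close to integers, and that the integers count subgraphs of the rule's labelled de Bruijn graph. Rounding removes the influence of all earlier steps and gives the table up to a renaming of its input symbols. The previous row was produced by the same rule, and this fixes the renaming.

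\textbf{Why random rules.} The entries of a random table are independent, so no inductive bias can predict one entry from the others. Recovery therefore cannot be credited to similarity between entries, in any representation. Random rules play the role here that XOR plays in \citep{gray}.

\section{Related Work}

\textbf{Cellular automata learning.} Springer and Kenyon \citep{springer} found multi-step CA prediction hard for gradient descent. Elser \citep{elser} posed the problem of reconstructing a rule from two rows $T$ steps apart and gave a projection heuristic, later developed with Lal \citep{elserlal}. On a random binary rule with six inputs, its iteration count rose from $8.8\times10^4$ at $T=2$ to $2.8\times10^7$ at $T=3$. Theorem~\ref{thm:main} solves the average-case, large-alphabet form of this problem without using the first row. We know of no earlier polynomial-time guarantee for unstructured tables and growing $T$.

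\textbf{Inference from snapshots.} Dettmer and Berg \citep{dettmer} fit Markov processes to steady-state samples using a propagator likelihood, and test the method numerically. Our result gives exact recovery with a running-time bound, and includes deterministic dynamics with no stationarity assumption.

\textbf{Hidden states and depth.} A noiseless CA row at time $T$ is a hidden Markov process with $q^{2rT}$ states. Moment methods learn well-conditioned hidden Markov models in time polynomial in the number of states \citep{mossel,hsu,sharan}, which here is exponential in $T$. We borrow their matrices indexed by left and right contexts, but never invert them. Ren et al.\ \citep{ren} prove that layerwise training learns random hierarchy models. Those models are trees with separate rules at each level, and the sample size is exponential in the number of levels. Cheng \citep{cheng} learns random finite automata from labelled words, and also uses merging trajectories to isolate a single hidden state.

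\textbf{Learning from form.} Bender and Koller \citep{bender} argue that form alone does not give meaning. We do not address meaning in their sense. We give a model in which the statistics of form determine an executable mechanism that is never displayed.

\textbf{Proof techniques.} The de Bruijn representation of a CA is standard \citep{sutner}. Lemma~\ref{lem:depth} adapts the counting of ``accidents'' in a lazily sampled function from the analysis of CBC-MAC \citep{bpr}. Lemma~\ref{lem:symbols} uses the Morse--Hedlund subword argument \citep{morse}. Our last stage is a seeded graph matching.

\section{Setup}

\subsection{Cellular automata as a source of text}

Fix $r\ge1$, and put $n=2r+1$ and $N=q^{n-1}$. A \emph{rule} is a map $f:[q]^n\to[q]$. It acts on words by
\[
F(x)_i=f(x_i,\dots,x_{i+n-1}),
\]
and on a ring of $W$ cells by the same formula modulo $W$. The centred convention differs by a rotation, which does not affect word frequencies. One \emph{step} applies $F$ and then replaces each cell, independently with probability $\eta$, by a uniform symbol. Thus $\eta=0$ is an ordinary deterministic CA. The rows are $X_0,X_1,\dots$.

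\subsection{One-row setup}

The learner knows $q$, $r$ and $\eta$, and sees $X_T$. It does not know $T$ or any other row. We write $\hat p$ for the empirical distribution of the $W$ windows of length $L$ in $X_T$.

\subsection{A rule is a labelled graph}

The de Bruijn graph has the $N$ words of length $n-1$ as \emph{states}. Each word of length $n$ is an \emph{edge} from its prefix to its suffix, and $f$ labels the edges. A word $x$ of length at least $n-1$ is a walk with label $F(x)$. Let $M_w(u,v)$ count the walks from $u$ to $v$ labelled $w$, so that $M_\varnothing$ is the identity matrix. Let $Z(w)=\sum_{u,v}M_w(u,v)$ be the number of preimages of $w$.

\section{Results}

\subsection{One row determines the whole rule}

\begin{theorem}[Exact recovery from one row]
\label{thm:main}
For every $r\ge1$ there are positive constants $c,C,C',L$ and a deterministic $\mathrm{poly}(q)$-time decoder with the following property. Let $q$ be sufficiently large, and let $\eta\in[0,0.99]$ be given to the decoder. For all but an $O(1/q)$ fraction of rules $f$, the conclusion below holds whenever $W\ge q^{C'}$ and either
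\begin{enumerate}
\item[(A)] $X_0$ is uniformly random and $2\le T\le q^c$, or
\item[(B)] $\eta\ge q^{-c}$, $X_0$ is arbitrary, and $T\ge\eta^{-1}\ln q+4$.
\end{enumerate}
With probability at least $1-e^{-q}$ over the run, the decoder outputs exactly $f$ on every input distribution within total variation distance $q^{-C}$ of $\hat p$.
\end{theorem}

Case (A) includes deterministic automata. In case (B) the initial row may be chosen with knowledge of $f$. For a uniform start and $\eta\ge q^{-c/2}$, the two cases together cover every $T\ge2$.

\subsection{Accurate next-token prediction captures the rule}

An autoregressive model $P$ trained on the windows of the row has loss
\[
\mathcal L(P)=-\sum_{w\in[q]^L}\hat p(w)\sum_{i=1}^L\ln P(w_i\mid w_{<i}).
\]

\begin{corollary}[Extraction from a language model]
\label{cor:lm}
On the event in Theorem~\ref{thm:main}, let $P$ be any model whose loss is within $q^{-2C}$ of the minimum over all autoregressive models. Then $f$ can be computed in $\mathrm{poly}(q)$ time from queries to the next-token probabilities of $P$.

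Such a loss is reached by $\mathrm{poly}(q)$ steps of gradient descent on the readout of a polynomial-size one-block transformer without LayerNorm, whose other weights are set by hand independently of $f$.
\end{corollary}

\subsection{Contexts stand in for hidden states}
\label{sec:patterns}

The \emph{density} of a random word $Y$, given $f$, is $\rho(x)=q^{|x|}\Pr(Y=x\mid f)$. Let $\kappa(y,a)=\one[y=a]-1/q$. For a word $w$ and contexts $a,b\in[q]^\ell$, where $\ell$ is a constant, define
\begin{equation}
\label{eq:H}
H_w(a,b)=\sum_x\rho(x)\,\one\bigl[F(x)_{\ell+1..\ell+|w|}=w\bigr]
\prod_{i=1}^{\ell}\kappa\bigl(F(x)_i,a_i\bigr)\,\kappa\bigl(F(x)_{\ell+|w|+i},b_i\bigr).
\end{equation}
The sum is over walks with $2\ell+|w|$ edges. The decoder uses this with $\rho$ the density of a window of the unseen row $X_{T-1}$. It can do so because $H_w$ depends only on the law of $F(Y)$, which is observed up to noise.

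A \emph{pattern} $\mathcal P$ is a connected directed multigraph whose arcs carry words of length at most $n$. Every node has degree two or three, and is either the tail of all its arcs or the head of all of them. We also require two parallel arcs whose words have different lengths. Set
\[
\cnt(\mathcal P)=\sum_{(u_s)}\ \prod_{s\xrightarrow{w}t}M_w(u_s,u_t),
\qquad
\est(\mathcal P)=\E_{(a_s)}\prod_{s\xrightarrow{w}t}H_w(a_s,a_t).
\]
The first expression sums over a hidden state at each node. The second averages over an independent uniform context at each node.

Lemma~\ref{lem:pattern} shows that the two differ by $o(1)$ for patterns of bounded size. The decoder therefore obtains the counts exactly. It uses them to name each state by a list of closed walks through it and to read the label of every edge (Lemma~\ref{lem:names}).

\subsection{Reuse of the rule identifies the input symbols}

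The labelled graph gives $f$ only up to one of $q!$ renamings of its inputs. With the graph in hand, the decoder estimates the pair frequencies of $X_{T-1}$ in its own provisional names (Lemma~\ref{lem:peel}). That row is also an output of $f$. After correcting for noise, its pair frequencies are nearly proportional to $Z(ab)$ (Lemma~\ref{lem:stable}), which the decoder knows in the true names. There is only one way to match the two matrices, and it can be found in polynomial time (Lemma~\ref{lem:rigid}).

\subsection{Three restrictions are necessary}

First, $T=1$ must be excluded, because renaming the symbols of a uniform initial row does not change its law. Second, some rules must be excluded. For example, the $q!$ rules $f(x)=\sigma(x_1)$ with $\sigma$ a permutation all keep a uniform row uniform. Third, the width must be at least $q^n-1$, since $q^W$ possible rows have to distinguish almost all of the $q^{q^n}$ rules.

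\section{Discussion}

\subsection{The mechanism: an imprint of the last steps}

Learning through a rollout has to carry a signal across all the steps between input and label. Our decoder uses only the last two steps. The earlier ones supply a nearly uniform input, which is why their number does not affect the cost. The difficulty in the proof is that this input was produced by the very table that is being estimated.

\subsection{Implications for language models}

In this model, ordinary teacher-forced prediction is a sufficient objective for acquiring a rule that the data never display. Noise does not prevent it. The corollary also applies to a table of word frequencies, which is a pure memoriser. So containing an unseen rule is different from being able to state it. The training objective ensures the first, and the decoder supplies the second.

\subsection{Limitations}

\begin{enumerate}
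\item \textbf{Large alphabets.} The theorem concerns one dimension, fixed radius and large $q$. It does not explain the binary experiments of \citep{gray}. Binary rules of growing radius remain open.
\item \textbf{Large exponents.} We have not optimised the constants. For $r=1$ the proof uses $L=351$, so the decoder is not practical.
\item \textbf{Horizon and noise.} Without noise we cover only $T\le q^c$. With noise we assume uniform resampling at a known rate.
\item \textbf{Training.} We do not prove that end-to-end training from random initialisation reaches the required loss, or that a network carries out the decoding internally.
\end{enumerate}

\section{Conclusion}

For almost every large-alphabet rule of fixed radius, under either condition of Theorem~\ref{thm:main}, one row of consequences suffices to recover every entry in polynomial time. No application of the rule has to be observed, and the length of the unobserved history does not affect the cost. Any sufficiently accurate next-token predictor of that row carries the same information.

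\newpage
\appendix

\section{Proof of Theorems}

Throughout, $f$ is uniformly random, $q$ is large, and implied constants depend only on $n$. Put
\[
h=n+2,\quad A=6h-1,\quad \ell=2An,\quad L=2\ell+n,\quad
\delta=\tfrac1{10},\quad \tau=\lceil q^{2c}\rceil,\quad k=2\tau^2 .
\]
We write $U\lesssim V$ for $U\le\tau^{O(k)}V$. A statement holds \emph{typically} if it holds for all but an $O(1/q)$ fraction of rules, simultaneously for all the objects it mentions.

\subsection{Removing the dependence on depth}

A \emph{source} is a random word of length at most $L+2n$, obtained by applying $t\le\tau$ steps to a start word. Each step shortens the word by $n-1$. The start word is either uniformly random or fixed, and in the fixed case we require $(1-\eta)^t\le1/q$. A source is \emph{regular} if it is a uniform word or is obtained from another source by one step. Subwords of regular sources are regular sources.

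The description of a source does not involve $f$, and there are $q^{O(\tau)}$ descriptions. If $c$ is small enough, Markov's inequality gives
\begin{equation}
\label{eq:markov}
\E U^k\lesssim B^k\quad\Longrightarrow\quad \Pr(|U|>q^\delta B)\le q^{-\delta k/2}=q^{-\delta\tau^2}.
\end{equation}
We use this for finitely many moment estimates, and fix $c$ accordingly. The right side allows a union bound over any bounded number of sources and bounded-length words. Thus each such estimate shows that typically $|U|\le q^\delta B$.

Given a set $S\subseteq[q]$ of \emph{marked} symbols, call an edge \emph{stale} if all its symbols are marked, and \emph{fresh} otherwise. For a tuple $\mathbf x$ of walks, let $\nu$ be the number of distinct unmarked symbols and $\mu$ the number of distinct fresh edges. Let $\E_{\rm fresh}$ average over the labels of fresh edges.

\begin{lemma}[The history acts as a set of marked symbols]
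\label{lem:depth}
Condition on the values of $O(k)$ \emph{planted} entries of $f$. Let $S_0$ be a set of $O(k)$ symbols containing those of the planted edges. For $O(k)$ sources with densities $\rho_j$ and any function $\Phi$,
\[
\Bigl|\E\sum_{\mathbf x}\prod_j\rho_j(x^j)\,\Phi(\mathbf x,f)\Bigr|
\lesssim R:=\max\ q^{\nu}\,\bigl|\E_{\rm fresh}\Phi(\mathbf x,f)\bigr|,
\]
where the maximum is over $\mathbf x$, over $S\supseteq S_0$, and over the labels of stale edges.
\end{lemma}

\begin{proof}
Let $\lambda=O(k)$ be the total length of the sources. The left side is $q^\lambda|\E\Phi(\mathbf Y,f)|$, where $\mathbf Y$ comes from running the sources independently with the same $f$. Align the runs at their final rows. Order the cells by row, then by source, then from left to right. There are $O(\tau^4)$ cells.

Give each cell $z$ an independent uniform symbol $\xi_z$, and each cell outside the start words an independent noise coin. A cell in a uniform start word, or one hit by noise, takes the value $\xi_z$. Every other cell outside the start words looks up its window. If that entry is planted or was looked up before, the cell \emph{copies} it. Otherwise the cell takes the value $\xi_z$, which becomes the entry. Given this history, all remaining entries are independent and uniform.

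Let $S$ consist of $S_0$ and all symbols in non-final rows. Every planted or looked-up edge is stale, so $|\E[\Phi\mid\text{history}]|\le Rq^{-\nu}$. It remains to prove $\E q^{\lambda-\nu}\lesssim1$.

Call a cell \emph{old} if its value occurs in $S_0$, in a fixed start word, or in an earlier cell. Exactly $\lambda-\nu$ final cells are old. Say that $z$ has an \emph{accident} if $\xi_z$ equals an earlier $\xi$, a planted label, or a symbol of $S_0$ or of a fixed start word. Given all the coins and the earlier $\xi$'s, this has probability $O(\tau^4/q)$. An old cell that takes its value from its own $\xi$ has an accident.

The \emph{parent} of a cell is the first cell of its window. The parent map is injective and preserves the order. If a cell copies, its window is planted or equals the window of an earlier cell, so its parent is old. Follow the chain of parents from an old final cell. Either it contains an accident, or it reaches a fixed start word without meeting noise. The second event depends only on the coins and has probability at most $1/q$.

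Distinct final cells have disjoint chains. Taking a union bound over the outcome in each chain, any $d$ specified final cells are all old with probability at most $(O(\tau^5)/q)^d$. Summing over sets of final cells gives $\E q^{\lambda-\nu}\le(1+O(\tau^5))^\lambda\lesssim1$.
\end{proof}

\subsection{Counting symbols and factors}

Connectivity always ignores orientation. A connected subgraph of the de Bruijn graph is \emph{anchored} if it contains a state whose symbols are all marked, or two distinct directed walks with the same first and last states. In particular it is anchored if it contains a stale edge or a directed cycle.

\begin{lemma}[Symbols against edges]
\label{lem:symbols}
A connected subgraph satisfies $\nu\le\mu+n-1$. If it is anchored, then $\nu\le\mu$. Hence a union of walks with $j$ unanchored components satisfies $q^{\nu-\mu}\le N^j$.
\end{lemma}

\begin{proof}
Adding an edge at a state already present brings at most one new symbol. If that symbol is unmarked, the edge is new and fresh. So such an addition never increases $\nu-\mu$. Growing the subgraph from one state proves the first bound. It proves the second if some state is fully marked.

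Otherwise every edge is fresh, and it suffices to treat two words $x\ne x'$ with the same first and last states. Let $V_j$ be the set of their subwords of length $j$. For $1\le j\le n-1$, every member of $V_j$ extends to the right to a member of $V_{j+1}$, except possibly the common suffix. If one word is a prefix of the other, that suffix also extends. If not, the $j$ symbols before their first difference have two extensions. In both cases $|V_j|\le|V_{j+1}|$. Thus $\nu\le|V_1|\le|V_n|=\mu$.
\end{proof}

In our applications, $\Phi$ is an indicator depending only on $\mathbf x$, times a product of $O(k)$ \emph{factors}, one for each step of each walk. A factor sits on an edge $e$, carries a letter $a$, and is a function of $(f(e),a)$ bounded in absolute value by
\[
\psi(f(e),a)=\one[f(e)=a]+1/q .
\]
The letter is either a constant or the value of a \emph{slot}. Slots are independent uniform symbols, and $\Phi$ includes the average over them. Each slot is carried by two or three factors, all equal to $\kappa$. A slot is \emph{good} if its factors sit on a single edge, and \emph{bad} otherwise.

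The \emph{factor graph} has a vertex for each fresh edge of $\mathbf x$, a vertex for each slot, and a root. Each factor is a \emph{link} between its edge and its letter. The root stands for all stale edges and constant letters.

\begin{lemma}[Averaging the factors]
\label{lem:factors}
(a) If the factor graph contains a forest with $m$ links, then $|\E_{\rm fresh}\Phi|\lesssim q^{-m}$.
(b) If there are $\beta$ bad slots, then $|\E_{\rm fresh}\Phi|\lesssim q^{-\mu-\beta/2}$.
\end{lemma}

\begin{proof}
(a) Bound the factors in the forest by $\psi$ and the others by $2$. Average over non-root leaves one at a time. Each gives $2/q$.

(b) Every component without the root contains a slot. Suppose such a component has just one slot, and it is bad. Since the slot has at most three factors, one of them is alone on its edge. That edge is fresh and $\E_y\kappa(y,a)=0$, so $\E_{\rm fresh}\Phi=0$.

Otherwise each rootless component contains a good slot or two bad slots. With $s$ slots in all, there are then at most $s-\beta/2$ rootless components. A spanning forest has at least $\mu+s-(s-\beta/2)$ links, and (a) applies.
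\end{proof}

\subsection{Short words are nearly uniform}

For a regular source, let $\rho$ also denote the densities of its prefixes. For a nonempty word $x$, put $\Delta(x)=\rho(x)-\rho(x^-)$, where $x^-$ omits the last letter. Then $\rho(x)-1=\sum_i\Delta(x_{\le i})$.

\begin{lemma}[Small fluctuations]
\label{lem:uniform}
Fix a regular source and words $x^1,\dots,x^k$. Call $j$ \emph{solitary} if the last letter of $x^j$ occurs in none of the other words, and let $g$ be the number of solitary indices. Conditionally on any $O(k)$ planted entries,
\[
\Bigl|\E\prod_j\Delta(x^j)\Bigr|\lesssim N^{-k/2}q^{-g/2}.
\]
In particular, typically $\rho(x)=1+O(q^\delta N^{-1/2})$ for all regular sources and all $x$.
\end{lemma}

\begin{proof}
For a uniform word $\Delta=0$. Otherwise let $\rho'$ be the density one step earlier. For $|x|=m$,
\[
N\Delta(x)=\sum_{z\in[q]^{m+n-1}}\rho'(z)\,(1-\eta)\kappa(F(z)_m,x_m)
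\prod_{i<m}\Bigl((1-\eta)\one[F(z)_i=x_i]+\frac\eta q\Bigr).
\]
Apply Lemma~\ref{lem:depth} to the product of these $k$ sums. There are no slots. If the factors on a fresh edge $e$ carry $d_e$ distinct letters, keep one factor for each letter and bound the rest by $2$. The product of the $d_e$ functions $\psi$ has mean $(d_e+1)q^{-d_e}$. Hence
\[
|\E_{\rm fresh}\Phi|\lesssim q^{-\mu-\sum_e(d_e-1)}.
\]

Suppose this expectation is nonzero. Let $k_0$ walks, of which $g_0$ are solitary, lie in unanchored components. In such a component every edge is fresh and no walk repeats an edge. The last factor of each walk has mean zero, so its edge must be used by another walk. There are therefore at most $k_0/2$ unanchored components.

If $e$ is the last edge of $j\ge1$ of those $g_0$ solitary walks, then $d_e\ge\max(j,2)$, so $d_e-1\ge j/2$. Lemma~\ref{lem:symbols} now gives
\[
q^\nu|\E_{\rm fresh}\Phi|\lesssim N^{k_0/2}q^{-g_0/2}\le N^{k/2}q^{-g/2},
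\]
because $g-g_0\le k-k_0$ and $N\ge q$. Divide by $N^k$. For the last assertion, take all the words equal and use \eqref{eq:markov}.
\end{proof}

\begin{lemma}[Pair frequencies depend mainly on the last step]
\label{lem:stable}
Typically, for every regular source of length $n+1$ and all $a,b\in[q]$,
\[
\sum_{x:F(x)=ab}\rho(x)=Z(ab)+O\bigl(q^{\delta-1/2}N^{1/2}\bigr).
\]
\end{lemma}

\begin{proof}
It suffices to bound $U=\sum_x\one[F(x)=ab]\Delta(x_{\le i})$ for each $i\le n+1$. Expand $U^k$ and group the tuples of words by which positions hold equal symbols. The number of groups is $\lesssim1$.

Consider a group with $\nu$ distinct symbols and $\mu$ distinct edges, in which exactly $g$ words share no symbol with any other word. It contains at most $q^\nu$ tuples. For each tuple, the probability that all $k$ words have label $ab$ is at most $q^{-\mu}$. This event plants at most $2k$ entries. Given it, Lemma~\ref{lem:uniform} shows that the product of the $\Delta$'s has expectation $\lesssim N^{-k/2}q^{-g/2}$ in absolute value.

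Add the words one at a time. Each increases $\nu-\mu$ by at most $n-1$. If it shares a symbol with an earlier word, the increase is at most $n-2$. Indeed, if it also shares an edge, there is no increase. If it shares no edge, all its edges are new and one of its symbols is not.

In the given order or its reverse, at least $(k-g)/2$ words share a symbol with an earlier word. So $q^{\nu-\mu}\le N^kq^{-(k-g)/2}$, and $\E U^k\lesssim(N/q)^{k/2}$. Apply \eqref{eq:markov}.
\end{proof}

\subsection{Recovering the labelled graph}

\begin{lemma}[Word statistics count hidden subgraphs]
\label{lem:pattern}
Typically, for every pattern with at most $A$ arcs, and with each $H_w$ formed from any mixture of regular sources,
\[
\est(\mathcal P)=\cnt(\mathcal P)+O(q^{\delta-1/2}).
\]
\end{lemma}

\begin{proof}
By multilinearity we may assign a single regular source to each arc. Expand $\est(\mathcal P)$ by \eqref{eq:H}. Each term has one walk for each arc and $\ell$ slots for each node. Call it \emph{ideal} if all its slots are good.

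\emph{Ideal terms.} The walks at each node agree throughout that node's context. An ideal term with nonzero middle factors thus consists of a tuple of middle walks counted by $\cnt(\mathcal P)$, with $\ell$ freely chosen symbols at each node. A slot with $d\in\{2,3\}$ factors contributes $\E_a\kappa(y,a)^d=(1+O(1/q))/q$, whatever the value of $y$. By Lemma~\ref{lem:uniform} and $N\ge q^2$, the ideal terms sum to
\[
\cnt(\mathcal P)\bigl(1+O(q^{\delta-1})\bigr).
\]
Every tuple of middle walks is connected, and its parallel arcs make it anchored. Lemmas~\ref{lem:depth}--\ref{lem:factors}, with uniform sources and no slots, give $\E\cnt(\mathcal P)^k\lesssim1$. Typically, then, $\cnt(\mathcal P)\le q^\delta$, and the ideal sum is $\cnt(\mathcal P)+O(q^{2\delta-1})$.

\emph{Other terms.} Let $U$ be their sum. A term of $U^k$ consists of $k$ copies, each with its own slots and at least one bad slot. Call a copy \emph{torn} if all $\ell$ slots at one of its nodes are bad.

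In a copy that is not torn, the walks at each node share an edge, so the copy is connected. The walks for the two distinguished parallel arcs share an edge at a common position in the left context, and another in the right context. Their portions between these edges have the same endpoints and different lengths. Such a copy is therefore anchored.

If $j$ copies are torn, there are at most $Aj$ unanchored components and at least $k+(\ell-1)j$ bad slots. Lemmas~\ref{lem:symbols} and~\ref{lem:factors} give
\[
q^\nu|\E_{\rm fresh}\Phi|\lesssim N^{Aj}q^{-k/2-(\ell-1)j/2}\le q^{-k/2}.
\]
By Lemma~\ref{lem:depth} and \eqref{eq:markov}, typically $|U|\le q^{\delta-1/2}$.
\end{proof}

\begin{lemma}[Closed walks name the states]
\label{lem:names}
Typically, the counts of patterns with at most $A$ arcs yield in polynomial time a table $\tilde f$ such that $f(x_1,\dots,x_n)=\tilde f(\pi x_1,\dots,\pi x_n)$ for some permutation $\pi$.
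\end{lemma}

\begin{proof}
For a list $\mathbf w=(w_1,\dots,w_h)$ of words of length $n$, put $d_{\mathbf w}(u)=\prod_iM_{w_i}(u,u)$. Call $\mathbf w$ a \emph{name} for $u$ if $d_{\mathbf w}$ has support $\{u\}$.

\emph{Every state has a name.} The closed walks of length $n$ at $u$ are the words $upu$ with $p\in[q]$. Their edges are the rotations of $up$. Choose distinct symbols $p_1,\dots,p_h$ that do not occur in $u$, and put $w_i=F(up_iu)$.

Fix $u'\ne u$. At least three of the $p_i$ do not occur in $u'$. For three such indices, the rotations of the words $up_i$ are $3n$ distinct edges. None is a rotation of a word $u'p'$, since that would force $p'=p_i$ and then $u'=u$. The three words $w_i$ are thus independent and uniform, and independent of the at most $q$ labels of closed walks of length $n$ at $u'$. Hence $\Pr(d_{\mathbf w}(u')>0)\le N^{-3}$. A union bound over $(u,u')$ leaves failure probability at most $1/N$.

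\emph{Names reveal the graph.} Take nodes $s_1,\dots,s_h,t_1,\dots,t_h$. Join $s_i$ to $t_i$ by two arcs carrying $w_i$ and $\varnothing$. For $i<h$, join $s_{i+1}$ to $t_i$ by an arc carrying $\varnothing$. This pattern has count $\sum_ud_{\mathbf w}(u)$.

Take two such patterns, and join $s_1$ of the first to $t_h$ of the second by an arc carrying a word $m$ of length at most one. The result has $A$ arcs and count
\[
J(\mathbf w,m,\mathbf w')=\sum_{u,v}d_{\mathbf w}(u)M_m(u,v)d_{\mathbf w'}(v).
\]
A list is a name exactly when $J(\mathbf w,\varnothing,\mathbf w)=(\sum_ud_{\mathbf w}(u))^2>0$. Two names denote the same state exactly when $J(\mathbf w,\varnothing,\mathbf w')>0$. An edge labelled $b$ leads from the first state to the second exactly when $J(\mathbf w,b,\mathbf w')>0$. Enumerating all lists recovers the labelled graph up to isomorphism.

\emph{The graph gives a table.} The states with loops are the $q$ constant words $a^{n-1}$. Number them arbitrarily, which defines $\pi$. A state ends in $a$ exactly when it has a walk of length $n-2$ to $a^{n-1}$. Its symbol $i$ places before the last is the last symbol of any state from which it is reached in $i$ steps. This spells every state, and hence every edge, in the new numbering.
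\end{proof}

\subsection{Recovering the input symbols}

For a state $u$, define $K_u(a,b)$ by \eqref{eq:H} with $w=\varnothing$ and $\rho\equiv1$, restricting the sum to walks whose middle state is $u$. Given $\tilde f$ and the provisional spelling $\pi u$, the decoder can compute $K_u$.

\begin{lemma}[Frequencies in the unseen row]
\label{lem:peel}
Typically, for every mixture of regular sources of length $2\ell+n-1$ and every state $u$,
\[
\E_{a,b}\,H_\varnothing(a,b)K_u(a,b)=(1-1/q)^{2\ell}\rho_{\rm mid}(u)+O(q^{\delta-n/2}),
\]
where $\rho_{\rm mid}$ is the density of the middle $n-1$ symbols.
\end{lemma}

\begin{proof}
By linearity, consider one source. Expand over pairs $(x,x')$, where $x'$ has $u$ in positions $\ell+1,\dots,\ell+n-1$. Since $\E_a\kappa(y,a)^2=(1-1/q)/q$, the terms with $x=x'$ give exactly the main term.

Split the other terms into two sums. We bound the $k$th moment of each by Lemma~\ref{lem:depth}, using a uniform source for $x'$ and letting $S_0$ be the symbols of $u$. By \eqref{eq:markov}, it suffices to prove in each case that
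\begin{equation}
\label{eq:goal}
q^\nu|\E_{\rm fresh}\Phi|\lesssim q^{-nk/2}.
\end{equation}

\emph{Terms with at least $n$ bad slots.} Every $x'$ is anchored by $u$, and $x$ is connected to $x'$ if their copy has a good slot. If $j$ copies have no good slot, there are at most $j$ unanchored components and at least $nk+(2\ell-n)j$ bad slots. Lemmas~\ref{lem:symbols} and~\ref{lem:factors} give \eqref{eq:goal}, since $\ell-n/2\ge n-1$.

\emph{Terms with between $1$ and $n-1$ bad slots.} A difference outside the first and last $n-1$ positions would make $n$ slots bad. So $x$ and $x'$ differ only in those positions, and both contain $u$ in the middle.

We describe a copy with a difference at the left end; the other case is its mirror image. Let $p\le n-1$ be the last position of difference at that end. Let $e=x_p\cdots x_{p+n-1}$, and let $v$ be its last state. Both walks contain $v$ starting at position $p+1$. Unless $\E_{\rm fresh}\Phi=0$, the edge $e$ is stale or carries another factor.

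Build a forest in the factor graph, one copy at a time. In each copy choose one of the two walks to go first. Add all $2\ell$ of its links, each of which reaches a new slot. For the second walk, add one link for each fresh edge not seen before. Every link reaches a new vertex, so no cycle is formed.

The second walk meets the first, so it adds at least as many links as new unmarked symbols. The first walk contains $u$, so it adds at most $2\ell$ new unmarked symbols. We improve this bound in two cases.
\begin{itemize}
\item If $e$ is stale or occurs in an earlier copy, let $x$ go first. The $n$ positions of $e$ lie to the left of the middle and bring no new unmarked symbol. This saves $n$.
\item If $e$ carries another factor of the same copy, then $e$ occurs in $x$ or $x'$ at a position other than $p$. That walk contains $v$ at two different positions; let it go first. The left one of these two occurrences lies within the first $2n-2$ positions, and each of its symbols recurs further right. Counting symbols by their last occurrence saves $n-1\ge n/2$.
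\end{itemize}
Consider the copies for which $e$ is fresh and carries no other factor of the same copy. For each of them, $e$ occurs in another copy. In the given order or its reverse, at least half of them fall under the first case. The total saving is thus at least $nk/2$. The forest has at least $\nu+nk/2$ links, and Lemma~\ref{lem:factors}(a) gives \eqref{eq:goal}.
\end{proof}

Put $D=N^{1/2}q^{-1/4}$, and for $a\in[q]$ let $I_a=\{1,\dots,37\}\cup\{a\}$.

\begin{lemma}[Pair counts have no approximate symmetry]
\label{lem:rigid}
Typically, for every $a$ and every injection $\sigma:I_a\to[q]$ other than the identity, there are distinct $b,b'\in I_a$ with $|Z(\sigma(b)\sigma(b'))-Z(bb')|>D$.
\end{lemma}

\begin{proof}
Fix $a$ and $\sigma$, and put $B=I_a\cup\sigma(I_a)$. We expose part of $f$ so that the variables $Z(bb')$ with $b,b'\in B$ become independent.

Call an edge $x$ a \emph{candidate} if $x_1\le q/2<x_2$. There are $\Theta(qN)$ candidates, and no two are consecutive in a walk. Expose the labels of all other edges. A candidate from $u$ to $v$ has \emph{type} $b'\in B$ if no edge into $u$ has a label in $B$, and exactly one edge out of $v$ does, that label being $b'$.

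Each candidate has each type with probability at least $(1-1/q)(1-|B|/q)^{2q}=\Omega(1)$. Changing one exposed label affects at most $2q$ candidates. By the bounded-differences inequality, every type has $\Omega(qN)$ candidates, except with probability $e^{-\Omega(N/q)}\le e^{-\Omega(q)}$.

Divide the candidates of type $b'$ into nearly equal groups $E_{bb'}$ indexed by $b\in B$. Expose the candidates with no type. Expose each edge of $E_{bb'}$ whose label lies in $B\setminus\{b\}$. Except with probability $e^{-\Omega(q)}$, each group retains $\Omega(qN)$ unexposed edges.

An unexposed edge of $E_{bb'}$ has label $b$ with probability $1/(q-|B|+1)$, and otherwise has a label outside $B$, independently of the others. In the first case it adds one to $Z(bb')$. It contributes to no other count with both letters in $B$. Conditionally, the counts are therefore independent shifted binomial variables of variance $\Omega(N)$. Each has maximum point probability $O(N^{-1/2})$.

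Suppose $\sigma$ moves $j\ge1$ symbols. There are at least $36j$ differences $Z(\sigma(b)\sigma(b'))-Z(bb')$ with $b$ moved and $b'\ne b$. Each involves two distinct variables, and each variable appears in at most two differences. So we can select $12j$ differences with disjoint variables.

Each selected difference lies in $[-D,D]$ with conditional probability $O(q^{-1/4})$. All of them do so with probability $O(q^{-3j})$. There are $O(q^{j+1})$ choices of $(a,\sigma)$ with $j$ moved symbols. Summing over $1\le j\le38$ gives $O(1/q)$.
\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a rule for which the typical conclusions of Lemmas~\ref{lem:uniform}--\ref{lem:rigid} hold.

\emph{Sources.} In case (A), windows of length at most $L+n-1$ in $X_{T-1}$ and $X_{T-2}$ are regular sources, because their light cones fit inside the ring. In case (B), put $t=\lceil\eta^{-1}\ln q\rceil+3\le\min(T,\tau)$ and condition on $X_{T-t}$. Since $(1-\eta)^{t-3}\le1/q$, the same statement holds. In both cases a window at a uniformly random position is a mixture of regular sources. The lemmas hold for all sources at once, so the mixture may depend on $f$.

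\emph{Sampling.} Let $p$ be the law of a length-$L$ window of $X_T$ at a uniformly random position, under this conditioning. The remaining randomness is independent across sites, and each site affects $O(\tau)$ windows. By bounded differences,
\[
\Pr\bigl(|\hat p(w)-p(w)|>q^{-C-L}\bigr)\le2\exp\bigl(-\Omega(Wq^{-2C-2L}/\tau^2)\bigr).
\]
For $C'$ large, $\hat p$ is thus within total variation $q^{-C}$ of $p$ with probability at least $1-e^{-q}$. The decoder's input is then within $2q^{-C}$ of $p$.

Noise acts on each coordinate by a known linear map. Its inverse has bounded norm in both $\ell_1$ and $\ell_\infty$, since $\eta\le0.99$. Applying the inverse to $p$ gives the window law of $F(X_{T-1})$, and hence the matrices $H_w$. Every statistic below is a polynomial in $p$ of bounded degree with polynomially bounded coefficients. For $C$ large, using the decoder's input in place of $p$ changes each by at most $q^{-n}$.

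\emph{The graph.} Compute and round $\est(\mathcal P)$ for the polynomially many patterns with at most $A$ arcs. By Lemma~\ref{lem:pattern} this gives their exact counts. Lemma~\ref{lem:names} gives $\tilde f$. It also gives every $Z(bb')$, since renaming the inputs does not change the number of preimages.

\emph{The symbols.} By Lemma~\ref{lem:peel}, we can compute the density of every state in $X_{T-1}$, indexed by its provisional spelling, with error $O(q^{\delta-n/2})$. Average over all but the first two symbols, invert the noise, and multiply by $N$. Call the resulting matrix $\hat Z$. With $\rho$ the window density of $X_{T-2}$, Lemma~\ref{lem:stable} gives, uniformly in $b$ and $b'$,
\[
\hat Z(\pi b,\pi b')=\sum_{x:F(x)=bb'}\rho(x)+O(Nq^{\delta-n/2})
=Z(bb')+O(q^{\delta-1/2}N^{1/2})=Z(bb')+o(D).
\]
For each $a$, search the at most $q^{38}$ injections $\sigma:I_a\to[q]$ for one satisfying
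\[
|\hat Z(\sigma b,\sigma b')-Z(bb')|\le D/2\qquad\text{for all distinct }b,b'\in I_a .
\]
The restriction of $\pi$ passes this test. If $\sigma$ passes, Lemma~\ref{lem:rigid} applied to $\pi^{-1}\sigma$ shows that $\sigma$ is that restriction. We thus obtain $\pi(a)$ for every $a$, and output $f(x)=\tilde f(\pi x_1,\dots,\pi x_n)$. No step of the decoder uses $T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lm}]
By the chain rule, the excess loss is $\mathrm{KL}(\hat p\,\|\,P)$, where $P(w)=\prod_iP(w_i\mid w_{<i})$. Pinsker's inequality puts $P$ within total variation $q^{-C}$ of $\hat p$. Compute its $q^L$ probabilities by queries and run the decoder.

For the transformer, we follow the routing-and-detection construction of \citep{gray}. Pad each context to length $L-1$ with an extra symbol, and use one-hot token and position embeddings. Head $j$ puts softmax weight at least $1-1/(4L)$ on position $j$ and averages the token embeddings.

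For a padded context $z$, let $s_z$ be the sum over $j$ of coordinate $z_j$ of head $j$. Then $s_z\ge L-5/4$ on input $z$, and $s_z\le L-7/4$ on every other input. The feedforward layer can therefore compute the indicator of $z$ exactly, as
\[
2\operatorname{ReLU}(s_z-L+7/4)-2\operatorname{ReLU}(s_z-L+5/4).
\]
Let the logits be a linear readout $U$ of these indicators. The loss is convex in $U$, and its gradient is $L$-Lipschitz.

Put $\varepsilon=q^{-2C}$. Mix each empirical next-token distribution with weight $\varepsilon/(4L)$ of the uniform distribution, using the uniform distribution for unseen contexts. The logarithms form a readout $U^*$ with excess loss at most $\varepsilon/2$ and $\|U^*\|_F=\mathrm{poly}(q)$. After $m$ steps of size $1/L$ from zero, gradient descent has loss at most $\mathcal L(U^*)+L\|U^*\|_F^2/(2m)$. Polynomially many steps therefore give excess loss at most $\varepsilon$.
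\end{proof}

\end{document}
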